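# Hidden convexity and globally convergent polyhedral restrictions in optimal power flow for distribution networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal power flow (OPF) problem determines how much distributed generation a network can accept. When upper voltage limits bind, its feasibility region is non-convex and convex relaxations can return infeasible points. Convex restrictions return feasible points, but their solutions can be far from optimal. We show that, in radial networks with moderate loading, this non-convexity disappears after a small change of coordinates. The exact AC feasibility region is convex in the variables $x_k^{1-\alpha}$, where $x_k$ is the generation at bus $k$. The exponent $\alpha<1$ is explicit and does not depend on the size of the network. Around every feasible point $\hat x$, we give a polyhedral restriction, with one voltage inequality per bus, that contains $\hat x^{\alpha}x^{1-\alpha}$ for every feasible $x$. As a consequence, sequential optimization over these polyhedra converges geometrically, through feasible points, to the global optimum of every $a$-fair objective with $a>\alpha$. This includes proportional fairness. The exponent is optimal to first order in the loading. Slightly below it, convexity fails and the problem is NP-hard.

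## I. Introduction

The OPF problem selects the best power injections from a *feasibility region*, which is defined by the AC power flow equations and by operational limits. Deciding whether this region is empty is NP-hard, even on trees [1].

In *distribution networks*, an important instance is the allocation of generation limits to solar panels. Generation raises the voltages, so the upper voltage limits determine how much can be accepted. The available capacity is then divided according to an efficiency or fairness criterion [2], [3].

Christianen, van Kempen, Vlasiou and Zwart [4] proposed to solve OPF problems through a sequence of *polyhedral restrictions*, that is, polyhedra contained in the feasibility region. Every iterate of their method is feasible. In their three-node experiments, however, the optimality gap ranges from under 2% to about 30%, and no bound on it is proved. This raises two questions. How much of the non-convex region can one polyhedron capture? When does a sequence of polyhedra reach the global optimum? We answer both for generation that is limited by voltage rise.

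Earlier work approaches the non-convexity in three ways. The first is relaxation. The classical exactness results for the second-order cone relaxation need upper voltage limits that do not bind, or the freedom to increase loads [5], [6]; see [7] for a recent combination of these conditions. The relaxation can be inexact when generation is maximized against binding voltage limits [4], [8].

The second is discretization. On trees, it gives linear programs of size polynomial in $1/\epsilon$, whose solutions may violate the constraints by a scaled tolerance $\epsilon$ [9].

The third is restriction. Fixed-point conditions for solvability [10], [11] were followed by convex restrictions [4], [12], [13], [14]. Sequential convex methods [15], [16] keep their iterates feasible, but their convergence guarantees concern at most stationary points. We know of no earlier proof that a sequence of restrictions reaches the global optimum on networks of arbitrary size with binding upper voltage limits.

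Several of our ingredients have precedents. Replacing a concave constraint by its tangent is the convex–concave procedure [17]. At the no-load point, our voltage inequalities are those of the modified OPF problem in [5]. For uniform resistance-to-reactance ratios, concavity of the squared voltages follows from [18], and sign conditions on branch multipliers are used in [7]. Convexity in logarithmic coordinates is familiar from wireless power control [19]. The new step is a bound in the direction opposite to concavity: the curvature of each squared voltage is at most a small multiple of its own gradient, in relative coordinates.

The contributions are as follows.

1. We prove that the feasibility region is convex in the coordinates $x^{1-\alpha}$. In logarithmic coordinates, each of our polyhedra contains a copy of the whole region, shrunk by the factor $1-\alpha$ about the operating point.
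2. We prove that sequential polyhedral restriction converges to the global optimum at an explicit geometric rate, for every $a$-fair objective with $a>\alpha$.
3. We prove that the exponent is optimal to first order, for convexity, for restrictions and for computational complexity.

Section II describes the model. Section III presents the main results, and Section IV evaluates them on examples. Section V concludes. The remaining proofs are in the appendix.

## II. Model description

### A. Notation

The network is a tree with slack bus $0$ and PQ buses $1,\dots,N$. Line $e$ joins bus $e$ to its parent $e^-$ and has impedance $z_e\neq0$. We write $e\preceq k$ if line $e$ lies on the path from $0$ to $k$, and set
$$Z_{jk}=\sum_{e\preceq j,\ e\preceq k}z_e,\qquad M_{jk}=\sum_{e\preceq j,\ e\preceq k}|z_e|.$$
Thus $M_{jk}>0$ exactly when $j$ and $k$ lie on the same feeder.

The voltage at bus $k$ is $V_k$, and $v_k=|V_k|^2$. The slack voltage $V_0$ is fixed. The injection $s_k$ is generation minus consumption. For complex $a,b$, we write $a^*$ for the conjugate and $\langle a,b\rangle=\operatorname{Re}(a^*b)$. Products, powers, moduli and inequalities of vectors are taken per entry.

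### B. Power flow equations

The power flow equations are
$$V=G(V):=V_0\mathbf 1+Z\operatorname{diag}(V^*)^{-1}s^*.\tag{1}$$
The current on line $e$ is $I_e=\sum_{k\succeq e}s_k^*/V_k^*$, and $V_e-V_{e^-}=z_eI_e$. Put $F_e=V_eI_e^*$, $\ell_e=|I_e|^2$ and $F_e^-=F_e-z_e\ell_e$. Every solution of (1) satisfies the branch flow equations [20]
$$F_k=s_k+\sum_{e:\,e^-=k}F_e^-,\qquad v_e-v_{e^-}=2\langle z_e,F_e\rangle-|z_e|^2\ell_e,\tag{2}$$
together with $\ell_e=|F_e|^2/v_e$.

### C. OPF formulation

Bus $k$ has a fixed demand $d_k\in\mathbb C$ and a generator with output $x_k\ge0$ and a fixed power factor:
$$s_k(x)=\sigma_kx_k-d_k,\qquad|\sigma_k|=1.$$
The outputs lie in a bounded polyhedron
$$\mathcal X=\{x:\ x\ge\underline x,\ Cx\le h\},$$
where $\underline x$ and $C$ have non-negative entries. This covers individual capacities, shared capacities and buses without a generator. The feasibility region is
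$$S=\{x\in\mathcal X:\ \text{(1) has a solution with }\underline v_j\le v_j\le\overline v_j\text{ for all }j\}.$$
We assume that $v_{\min}:=\min(v_0,\underline v_1,\dots,\underline v_N)>0$, so that $S$ is compact.

The OPF problem is to maximize a function $f$ over $S$. The main examples are the $a$-fair objectives [21], which we write as
$$f_a(x)=\frac1{1-a}\log\sum_kc_kx_k^{1-a}\quad(a\ge0,\ a\ne1),\qquad f_1(x)=\sum_kc_k\log x_k .$$
The weights $c_k\ge0$ sum to one, and terms with $c_k=0$ are omitted. The case $a=0$ is weighted total generation, and $a=1$ is proportional fairness.

We make three assumptions.

- **(A1)** The point $\underline x$ is feasible, with all upper voltage limits strict.
- **(A2)** All $z_e$ and all $\sigma_k$ lie in a closed sector of $\mathbb C$ with vertex $0$ and opening angle $\varphi<\pi/2$.
- **(A3)** There are $\gamma>0$ and $0\le\gamma_0<1/3$ such that, for all $x\in S$,
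$$Mx\le\gamma v_{\min}\mathbf 1,\qquad M|s(x)|\le\gamma v_{\min}\mathbf 1,\qquad M|d|\le\gamma_0v_{\min}\mathbf 1,$$
and $4\kappa\gamma<\cos\varphi$, where $\kappa=1+10\gamma_0/(1-3\gamma_0)^2$.

Define
$$\alpha=\frac{2\kappa\gamma}{\cos\varphi-2\kappa\gamma}\in(0,1).\tag{3}$$

Assumption (A1) says that the network can serve its demand at minimum generation. At unit power factor, (A2) holds when all reactance-to-resistance ratios lie in $[0,\tan\varphi]$. The ratios need not be equal. Assumption (A3) is a loading bound of the type used in [10], [11]. It can be checked on $\mathcal X$ in advance, and Corollary III.1 derives it from the voltage limits when $d=0$.

**Remark 1.** Let $\Omega=\{x\in\mathbb R^N:M|s(x)|<\tfrac14v_0\mathbf 1\}$. This is an open set containing $S$. As in [10], [11], for $x\in\Omega$ the map $G$ sends $\{V:\|V-V_0\mathbf 1\|_\infty\le|V_0|/2\}$ into its interior, with Lipschitz constant at most $4\|M|s|\|_\infty/v_0<1$. Its unique fixed point $V(x)$ in this set is smooth in $x$.

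By (1) and (A3), a solution that meets the voltage limits at $x\in S$ satisfies $|V_j-V_0|\le\gamma|V_0|$, so it equals $V(x)$. Hence
$$S=\{x\in\mathcal X\cap\Omega:\ \underline v\le v(x)\le\overline v\}.$$
Since (1) decouples over feeders, $v_j(x)$ does not depend on $x_k$ when $M_{jk}=0$.

## III. Main results

For $\hat x\in S$, define the polyhedron
$$P(\hat x)=\{x\in\mathcal X:\ v_j(\hat x)+\nabla v_j(\hat x)^T(x-\hat x)\le\overline v_j,\ \ j=1,\dots,N\}.\tag{4}$$
Its construction requires one power flow solution and the voltage sensitivities at that solution. The first main result compares it with the whole feasibility region.

**Theorem III.1.** *Assume (A1)–(A3).*

*(a) For every $\hat x\in S$,*
$$\{\hat x^{\alpha}x^{1-\alpha}:\ x\in S\}\ \subseteq\ P(\hat x)\ \subseteq\ S.\tag{5}$$

*(b) The set $\{x^{1-\alpha}:x\in S\}$ is convex, and on it every $v_j$ is a convex function of $x^{1-\alpha}$.*

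The proof uses two lemmas. The first shows that squared voltages increase with generation and lie below their tangent planes. The second bounds their curvature.

**Lemma III.1.** *Let $x\in S$. Then $\partial_kv_j(x)>0$ whenever $M_{jk}>0$, and*
$$v_j(\tilde x)\le v_j(x)+\nabla v_j(x)^T(\tilde x-x)\qquad\text{for all }\tilde x\in\Omega.$$

**Lemma III.2.** *For all $x\in S$, $u\in\mathbb R^N$ and $j$,*
$$-(xu)^T\,\nabla^2v_j(x)\,(xu)\ \le\ \alpha\sum_k\partial_kv_j(x)\,x_ku_k^2 .$$

Both lemmas are proved in the appendix.

*Proof of Theorem III.1.* Put $\beta=1-\alpha$.

*Step 1: $P(\hat x)\subseteq S$.* Let $x\in P(\hat x)$. Follow the segment from $\underline x$ to $x$, and let $\tilde x$ be the last point up to which it stays in $S$. Suppose that $\tilde x\ne x$.

Just beyond $\tilde x$, the segment lies in $\mathcal X\cap\Omega$. By Lemma III.1 and Remark 1, each $v_j$ is constant or strictly increasing there, so the lower limits remain valid. Hence there is a bus $j$ with $v_j(\tilde x)=\overline v_j$ and $M_{jk}(x_k-\tilde x_k)>0$ for some $k$. Lemma III.1 at $\hat x$ gives
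$$\overline v_j\le v_j(\hat x)+\nabla v_j(\hat x)^T(\tilde x-\hat x)<v_j(\hat x)+\nabla v_j(\hat x)^T(x-\hat x)\le\overline v_j,$$
a contradiction.

*Step 2: convexity along curves in $S$.* Let $x(t)$, $0\le t\le1$, be a curve in $S$ such that $x(t)^\beta$ is affine in $t$. On $(0,1)$, each coordinate is positive or identically zero. Put $u_k=x_k'/x_k$ in the first case and $u_k=0$ in the second. Then $x'=xu$ and $x''=\alpha xu^2$. Lemma III.2 says precisely that $\frac{d^2}{dt^2}v_j(x(t))\ge0$.

*Step 3: these curves stay in $S$.* Given $y,\tilde y\in S$ and $r,t\in[0,1]$, define $x(r,t)$ by
$$x(r,t)^\beta=(1-r)\underline x^\beta+r\big((1-t)y^\beta+t\tilde y^\beta\big).$$
This power mean lies between $\underline x$ and the corresponding arithmetic mean, so it belongs to $\mathcal X$. Let $r_0$ be the largest $r$ for which the whole curve $x(r,\cdot)$ lies in $S$. Suppose that $r_0<1$.

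If $M_{jk}(y_k-\underline x_k)>0$ for some $k$, then Lemma III.1 at $y$ gives $v_j(x(r_0,0))<v_j(y)\le\overline v_j$. Otherwise $v_j(x(r_0,0))=v_j(\underline x)<\overline v_j$. The same holds at $t=1$. By Step 2, all upper limits are strict along $x(r_0,\cdot)$, uniformly in $t$.

The gradients are bounded on $S$. Therefore $x(r,t)\in P(x(r_0,t))\subseteq S$ for all $t$ when $r$ is slightly larger than $r_0$. This contradiction shows that $r_0=1$. Together with Step 2, it proves (b).

*Step 4: the first inclusion in (5).* Let $x\in S$ and $g=\hat x^\alpha x^\beta$. The curve $((1-t)\hat x^\beta+tx^\beta)^{1/\beta}$ has right derivative $(g-\hat x)/\beta$ at $t=0$, also in coordinates where $\hat x_k=0$. By (b),
$$\nabla v_j(\hat x)^T(g-\hat x)\le\beta\big(v_j(x)-v_j(\hat x)\big)\le\overline v_j-v_j(\hat x).$$
Finally, $\underline x\le g\le\alpha\hat x+\beta x$, so $g\in\mathcal X$. ∎

Without fixed demand, the exponent can be read off from the voltage tolerance.

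**Corollary III.1.** *Let $d=0$, $\underline x=0$ and $V_0=1$, with limits $1-\Delta\le|V_j|\le1+\Delta$. Assume (A2), that*
$$0<\Delta(2+\Delta)<\tfrac7{16}\cos^2\varphi,$$
*and that $Mx\le\frac32(1-\Delta)^2\cos\varphi\,\mathbf 1$ on $\mathcal X$. Then the lower voltage limits can be raised to $1$ without changing $S$, after which (A1)–(A3) hold with*
$$\kappa=1,\qquad\gamma=\cos\varphi-\sqrt{\cos^2\varphi-\Delta(2+\Delta)}.$$
*In particular, $\alpha=2\Delta/\cos^2\varphi+O(\Delta^2)$ for fixed $\varphi$.*

The condition on $\mathcal X$ serves only to exclude capacities of the order of the short-circuit power.

The second main result concerns the sequential method of [4], run with the polyhedra (4).

> **Algorithm 1.** Start from $x^{(0)}\in S$. For $n=0,1,\dots$:
> 1. Solve (1) at $x^{(n)}$ and construct $P(x^{(n)})$.
> 2. Let $x^{(n+1)}$ maximize $f$ over $P(x^{(n)})$.

For $f=f_a$, the second step maximizes a concave function under linear constraints.

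**Theorem III.2.** *Assume (A1)–(A3), and let $f^{\rm opt}=\max_Sf$. All iterates of Algorithm 1 are feasible.*

*(a) Let $f:\mathcal X\to[-\infty,\infty)$ be upper semicontinuous, with $f(x^{(0)})$ finite. Suppose that $f(x^ty^{1-t})\ge tf(x)+(1-t)f(y)$ for $x,y\in\mathcal X$ and $0<t<1$. Then*
$$f^{\rm opt}-f(x^{(n+1)})\le\alpha\big(f^{\rm opt}-f(x^{(n)})\big).\tag{6}$$

*(b) Let $f=f_a$ with $a>\alpha$. Suppose that $x^{(0)}_k>0$ whenever $c_k>0$, and let $R$ bound $x_k/x_k^{(0)}$ for these $k$ and all $x\in\mathcal X$. Then*
$$f^{\rm opt}-f_a(x^{(n)})\le\Big(\frac{\alpha}{\min(a,1)}\Big)^{n}\log R.\tag{7}$$

*Proof.* Feasibility follows from (5). Let $y$ be a global maximizer, and write $x=x^{(n)}$ and $x^+=x^{(n+1)}$. By (5), the point $g=x^\alpha y^{1-\alpha}$ belongs to $P(x)$.

In case (a), $f(x^+)\ge f(g)\ge\alpha f(x)+(1-\alpha)f^{\rm opt}$, which is (6).

For $a\ge1$, the function $f_a$ is concave in $\log x$, and its initial gap is at most $\log R$. Thus (7) follows from (a).

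Now let $\alpha<a<1$. Since $t^{1-a}$ has infinite slope at $0$, all iterates are positive on the support of $c$. First-order optimality of $x^+$ in the direction of $g$ gives
$$\sum_kc_k(x_k^+)^{-a}g_k\le\sum_kc_k(x_k^+)^{1-a}\le\sum_kc_ky_k^{1-a}.$$
Let $\omega$ be the probability vector proportional to $cy^{1-a}$. With sums over its support, the last inequality reads
$$\sum_k\omega_k\,(y_k/x_k^+)^a\,(y_k/x_k)^{-\alpha}\le1.$$
Put $K(x)=\sum_k\omega_k\log(y_k/x_k)$. Jensen's inequality gives $aK(x^+)\le\alpha K(x)$. It also gives
$$f^{\rm opt}-f_a(x)\le-\frac1{1-a}\log\sum_k\omega_k(x_k/y_k)^{1-a}\le K(x).$$
Since $K(x^{(0)})\le\log R$, inequality (7) follows. ∎

The use of a logarithmic potential in the last step is in the spirit of Arimoto's analysis [22].

**Remark 2.** Rearranging (6) gives
$$f^{\rm opt}-f(x^{(n+1)})\le\frac{\alpha}{1-\alpha}\big(f(x^{(n+1)})-f(x^{(n)})\big).$$
A small improvement between two iterates therefore certifies a small global gap. Moreover, by Theorem III.1(b), every local maximizer of a real-valued objective that is concave in $x^{1-\alpha}$ is global.

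**Remark 3.** If $x\in S$, then the box $[\underline x,x]$ lies in $P(x)\subseteq S$. Every iterate is thus a safe operating envelope, within which generators may reduce their outputs independently. For $\underline x=0$ and $f=f_1$ with equal weights on the generators, Algorithm 1 maximizes the volume of this envelope.

The third main result shows that $\alpha$ cannot be made substantially smaller. Its proof is in the appendix.

**Theorem III.3.** *Fix $0\le\varphi<\pi/2$, $0<\gamma<\frac14\cos\varphi$ and*
$$0\le a<\frac{2\gamma}{\cos\varphi+4\gamma}.$$
*Consider the networks with $d=0$ that satisfy (A1)–(A3) for these $\varphi$ and $\gamma$.*

*(a) For one of these networks, $\{x^{1-a}:x\in S\}$ is not convex, and there is $\hat x\in S$ such that no convex subset of $S$ contains $\{\hat x^ax^{1-a}:x\in S\}$.*

*(b) Let $\cos\varphi$, $\sin\varphi$ and $a$ be rational. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\max_Sf_a$ on these networks to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

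For $d=0$, the critical fairness parameter therefore lies between
$$\frac{2\gamma}{\cos\varphi+4\gamma}\qquad\text{and}\qquad\frac{2\gamma}{\cos\varphi-2\gamma}.$$
Above this interval, $O(\log(1/\epsilon))$ polyhedral restrictions suffice. Below it, the problem is NP-hard in the weak sense. The ratio of the endpoints tends to one as $\gamma\to0$.

## IV. Numerical examples

### A. Size of the exponent

The table evaluates the formula of Corollary III.1 at unit power factor, rounded up. Each entry applies to every tree that meets the capacity condition of the corollary.

| Largest reactance-to-resistance ratio | 0.1 | 0.5 | 1 | 1.5 |
|---|---|---|---|---|
| $\Delta=0.03$ | 0.07 | 0.09 | 0.15 | 0.27 |
| $\Delta=0.05$ | 0.12 | 0.16 | 0.28 | 0.58 |
| $\Delta=0.10$ | 0.29 | 0.40 | 0.92 | not covered |

With a 5% tolerance and ratios up to 0.5, for instance, four iterations reduce the proportional fairness gap by a factor of more than 1000.

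### B. Three-node example

Take the three-node line of [4], with resistances $0.01$, capacities $35$ and $\Delta=0.1$. Set the reactances, reactive powers and demands to zero. Corollary III.1 applies with $\alpha<0.29$. The voltages are real, and
$$x_1=100V_1(2V_1-1-V_2),\qquad x_2=100V_2(V_2-V_1).$$
The points $(11,0)$ and $(0,5.5)$ are feasible. Every feasible point satisfies
$$(2V_1-1-V_2)+2(V_2-V_1)=V_2-1\le0.1,$$
so $x_1x_2\le12.5\,V_1V_2$. Since $V_1<1.1$ when $x_2>0$, it follows that $x_1x_2<15.125$ on $S$.

The midpoint $(5.5,2.75)$ has $x_1x_2=15.125$. Hence $S$ is not convex, and every relaxation that is convex in $x$ is inexact for proportional fairness with equal weights. Algorithm 1 nevertheless removes more than 70% of the remaining gap in each iteration.

## V. Conclusion

Under (A1)–(A3), the non-convexity caused by upper voltage limits can be removed by raising each generation variable to the power $1-\alpha$. One polyhedron captures a fixed fraction of the whole region on a logarithmic scale, and sequential polyhedral restriction solves fair OPF problems to global optimality. The amount of fairness required is determined to first order.

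The results concern balanced radial networks with fixed power factors and no shunts. They do not cover nonlinear current limits, or demand that is infeasible at minimum generation. They also exclude nearly reactive lines under appreciable active export, where even monotonicity of the voltages can fail [23]. The experiment with a 30% gap in [4] lies outside our assumptions: its objective is linear and its point of minimum injection is infeasible. Theorem III.3 shows that linear objectives cannot be included in general, unless $\mathrm P=\mathrm{NP}$.

## Appendix

### A. Branch multipliers

In Appendices A–C, we divide voltages by $\sqrt{v_{\min}}$ and powers by $v_{\min}$, so that $v_{\min}=1$. Fix $x\in S$ and a bus $j$. Put
$$m_e=\sum_{k\succeq e}|s_k|,\qquad\delta_e=|z_e|m_e,\qquad t_k=\sum_{e\preceq k}\delta_e=(M|s|)_k\le\gamma,$$
$$Y_e=F_e/v_e,\qquad\tau_e=V_{e^-}/V_e=1-z_eY_e^*.$$
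All voltage magnitudes are at least $1$, so $|I_e|\le m_e$ and
$$|Y_e|\le m_e,\qquad|Y_e|/|\tau_e|\le m_e,\qquad|\tau_e|v_e\ge1.\tag{8}$$

On a tree, $\min(M_{ik},M_{kl})\le M_{il}$. Hence $M_{ik}M_{kl}\le M_{il}(M_{ik}+M_{kl})$, which is a form of the 3G inequality of potential theory. Summing over $k$ gives the entrywise bound
$$M\operatorname{diag}(q)M\le2gM\qquad\text{if }q\ge0\text{ and }Mq\le g\mathbf 1.\tag{9}$$

**Lemma A.1.** *There are $\rho,\lambda\in\mathbb R_+^N$ and $w\in\mathbb C^N$ such that, with $w_0=0$ and $\mu_e=\sum_{k\succeq e}\rho_k$,*
$$\lambda_e=2\langle w_{e^-},z_e\rangle+\mu_e|z_e|^2,\qquad w_e=w_{e^-}+\mu_ez_e-\lambda_eY_e,\tag{10}$$
$$\rho_e=\mathbb 1_{\{e=j\}}+\lambda_e|Y_e|^2.\tag{11}$$
*Moreover, $A_k=\max_{e\preceq k}|w_e|$ and $B=\exp(2\gamma)M\rho$ satisfy*
$$\langle w_k,\sigma_k\rangle\ge(\cos\varphi-2\gamma)A_k,\qquad A\le B\le\tfrac52A.\tag{12}$$

*Proof.* For any $\rho\ge0$, equations (10) define $\lambda$ and $w$ recursively from the root, linearly in $\rho$. Put $b=M\rho$ and $b_0=t_0=0$, so that $b_e=b_{e^-}+\mu_e|z_e|$.

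Let $\Sigma(t)$ be the sector of (A2), widened by $\arcsin(2t)$ on both sides. Since $2\gamma<\cos\varphi$, we have $\varphi+\arcsin(2\gamma)<\pi/2$. For $t\le\gamma$, the cone $\Sigma(t)$ is therefore convex, and its elements have non-negative inner product with those of $\Sigma(0)$.

We show by induction that $w_e\in\Sigma(t_e)$ and $|w_e|\le\exp(2t_e)b_e$. Assume this for $e^-$, and put $w^+=w_{e^-}+\mu_ez_e$. Then $w^+\in\Sigma(t_{e^-})$ and $|w^+|\le\exp(2t_{e^-})b_e$. Also,
$$0\le\lambda_e\le2\langle w^+,z_e\rangle\le2|w^+||z_e|.$$
By (8), $|w_e-w^+|\le2\delta_e|w^+|$. Passing from $w^+$ to $w_e$ thus multiplies the modulus by at most $1+2\delta_e$ and changes the argument by at most $\arcsin(2\delta_e)$. Since $\arcsin$ is superadditive on $[0,1]$, the induction is complete.

It follows that the linear map $(\mathcal T\rho)_e=\lambda_e|Y_e|^2$ satisfies
$$0\le(\mathcal T\rho)_e\le2\exp(2\gamma)\,b_e\delta_em_e\qquad\text{for }\rho\ge0.$$
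Expand $m_e$, and use $M_{ke}b_e\le M_{kl}b_l$ for $e\preceq l$. With (9) and $\gamma<1/4$, this gives
$$(M\mathcal T\rho)_k\le2\gamma\exp(2\gamma)\sum_lM_{kl}|s_l|b_l\le4\gamma^2\exp(2\gamma)\,b_k\le\tfrac12(M\rho)_k.$$
The matrix $M$ is non-negative with positive diagonal. Hence the series $\sum_{n\ge0}\mathcal T^n$, applied to the $j$th unit vector, converges to a solution $\rho\ge0$ of (11). Fix this $\rho$. The induction has shown that $A\le B$.

Substituting $z_eY_e^*=1-\tau_e$ in (10) yields
$$\lambda_e\tau_e=w_e^*z_e+w_{e^-}z_e^*.\tag{13}$$
By (8), $\lambda_e|Y_e|\le2A_e\delta_e$. For every unit vector $\sigma\in\Sigma(0)$, we obtain
$$\langle w_e,\sigma\rangle\ge\langle w_{e^-},\sigma\rangle+\mu_e\langle z_e,\sigma\rangle-2A_e\delta_e.\tag{14}$$

Choose $i\preceq k$ with $|w_i|=A_k$, and put $\vartheta=\arcsin(2t_i)$. Expanding $\cos((\varphi+\vartheta)-\vartheta)$ shows that $\cos\varphi\le\cos(\varphi+\vartheta)+\sin\vartheta$. Therefore
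$$\langle w_i,\sigma\rangle\ge A_k\cos(\varphi+\vartheta)\ge A_k(\cos\varphi-2t_i).$$
Summing (14) from $i$ to $k$ loses at most $2A_k(t_k-t_i)$. This proves the first part of (12).

Finally, sum (14) from the root to $k$, with $\sigma$ the bisector of $\Sigma(0)$. This gives $(1+2\gamma)A_k\ge\cos(\varphi/2)\,b_k$. Since $2\gamma<\frac12\cos\varphi$ and $1+\frac12\cos\varphi\le\frac32\cos(\varphi/2)$, we conclude that $B\le\frac32\exp(\frac12)A\le\frac52A$. ∎

### B. Proof of Lemma III.1

Consider any tuple $(\dot F,\dot\ell,\dot v,\dot s)$ that satisfies the linear equations (2), with $\dot v_0$ arbitrary and $\dot F_e^-=\dot F_e-z_e\dot\ell_e$. Define
$$L_e=2\langle w_e,\dot F_e\rangle-(\mu_e-\lambda_e|Y_e|^2)\dot v_e,\qquad L_e^-=2\langle w_{e^-},\dot F_e^-\rangle-\mu_e\dot v_{e^-}.$$
Equations (2), (10) and (11) give
$$L_e-L_e^-=\lambda_e\big(\dot\ell_e-2\langle Y_e,\dot F_e\rangle+|Y_e|^2\dot v_e\big),\tag{15}$$
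$$L_k-\sum_{e:\,e^-=k}L_e^-=2\langle w_k,\dot s_k\rangle-\mathbb 1_{\{k=j\}}\dot v_k.\tag{16}$$

Apply this to the difference between the solutions at $\tilde x\in\Omega$ and at $x$. Then $\dot v_0=0$, so $L_e^-=0$ on lines that leave the root. The bracket in (15) equals $|\tilde F_e-Y_e\tilde v_e|^2/\tilde v_e$. Put $\pi_k=2\langle w_k,\sigma_k\rangle$. Summing (16) over $k$ gives
$$v_j(\tilde x)=v_j(x)+\pi^T(\tilde x-x)-\sum_e\lambda_e\frac{|\tilde F_e-Y_e\tilde v_e|^2}{\tilde v_e}.\tag{17}$$
The last sum is non-negative and of second order in $\tilde x-x$. Thus $\nabla v_j(x)=\pi$, and the tangent inequality holds. Since $\rho_j\ge1$, we have $B_k\ge M_{jk}$. By (12), $\pi_k>0$ whenever $M_{jk}>0$. ∎

### C. Proof of Lemma III.2

Primes denote derivatives at $t=0$ along the line $x+t\,xu$. Put
$$\nu_k=v_k'/v_k,\quad\nu_0=0,\quad\xi=u-\nu,\quad J_e=F_e'-\nu_eF_e,\quad J_e^-=(F_e^-)'-\nu_{e^-}F_e^-.$$
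By (17), the claim is that $H\le\alpha U$, where
$$H=2\sum_e\lambda_e|J_e|^2/v_e,\qquad U=\sum_k\pi_kx_ku_k^2.$$

*Step 1: propagation along a line.* We have
$$J_e=v_eY_e',\qquad v_{e^-}=|\tau_e|^2v_e,\qquad F_e^-/v_{e^-}=Y_e/\tau_e^*,\qquad\tau_e^*=1-z_e^*Y_e.$$
With $\zeta_e=z_e/\tau_e$, differentiation gives
$$J_e^-=(\tau_e/\tau_e^*)J_e,\qquad\nu_e-\nu_{e^-}=2\langle\zeta_e,J_e\rangle/v_e.\tag{18}$$
In particular, $|J_e^-|=|J_e|$. The power balance in (2) gives
$$J_k=\sigma_kx_k\xi_k+d_k\nu_k+\sum_{e:\,e^-=k}J_e^-.$$
Together with (8) and (18), this implies
$$|J_e|\le\sum_{k\succeq e}\big(x_k|\xi_k|+|d_k||\nu_k|\big),\qquad|\nu|\le2M\big(x|\xi|+|d||\nu|\big).\tag{19}$$

*Step 2: summation by parts.* Both the solution $(F,\ell,v,s)$ and its derivative satisfy (2), and both make the bracket in (15) vanish. Denote the common value of $L_e$ and $L_e^-$ by $L_e^{(0)}$ for the solution and by $L_e^{(1)}$ for the derivative.

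Multiply (16) for the derivative by $2\nu_k$, subtract $\nu_k^2$ times (16) for the solution, and sum over $k$. Since $\nu_0=0$, the result is
$$\sum_k2\langle w_k,\,2\nu_ks_k'-\nu_k^2s_k\rangle-v_j\nu_j^2=\sum_e(\nu_e-\nu_{e^-})\big(2L_e^{(1)}-(\nu_e+\nu_{e^-})L_e^{(0)}\big).$$
Evaluating at the two ends of line $e$ gives
$$L_e^{(1)}-\nu_eL_e^{(0)}=2\langle w_e,J_e\rangle,\qquad L_e^{(1)}-\nu_{e^-}L_e^{(0)}=2\langle w_{e^-},J_e^-\rangle.$$
Put $\tilde w_e=\frac12(w_e+w_{e^-}\tau_e^*/\tau_e)$. Using (18), $s=\sigma x-d$ and $s'=\sigma xu$, we obtain the exact identity
$$\sum_k\pi_kx_k(u_k^2-\xi_k^2)+2\sum_k\langle w_k,d_k\rangle\nu_k^2=v_j\nu_j^2+\sum_e\frac8{v_e}\langle\zeta_e,J_e\rangle\langle\tilde w_e,J_e\rangle.\tag{20}$$

Dividing (13) by $\tau_e$ and taking real parts shows that $\lambda_e=2\langle\tilde w_e,\zeta_e\rangle$. Also $|\tilde w_e|\le A_e$. By (8),
$$H\le Q:=\sum_e\frac4{v_e}|\zeta_e||\tilde w_e||J_e|^2\le4\sum_eA_e|z_e||J_e|^2.\tag{21}$$
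For complex $a,b,J$, we have
$$2\langle a,J\rangle\langle b,J\rangle=\langle a,b\rangle|J|^2+\operatorname{Re}(a^*b^*J^2)\ge\big(\langle a,b\rangle-|a||b|\big)|J|^2.$$
The right side of (20) is therefore at least $H-Q$. Define
$$\Xi=2\sum_kA_kx_k\xi_k^2,\qquad E=2\sum_kB_k|d_k|\nu_k^2.$$
Then (12) and (20) give
$$U\ge(\cos\varphi-2\gamma)\,\Xi-E+H-Q.\tag{22}$$

*Step 3: bounds on $E$ and $Q$.* Let $q\ge0$ satisfy $Mq\le g\mathbf 1$, and let $\eta\in\mathbb R^N$. Then
$$\sum_eA_e|z_e|\Big(\sum_{k\succeq e}q_k|\eta_k|\Big)^2\le g\sum_kA_kq_k\eta_k^2,\tag{23}$$
$$\sum_kB_k|d_k|\,\big(M(q|\eta|)\big)_k^2\le2g\gamma_0\sum_kB_kq_k\eta_k^2.\tag{24}$$
For (23), bound the square by $(\sum_{k\succeq e}q_k)(\sum_{k\succeq e}q_k\eta_k^2)$, use $A_e\le A_k$, and exchange the sums. For (24), Cauchy–Schwarz gives $(M(q|\eta|))^2\le gM(q\eta^2)$, and (9) gives $M\operatorname{diag}(|d|)B\le2\gamma_0B$.

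Apply the triangle inequality and (24) to the second bound in (19). Since $B\le\frac52A$,
$$\sqrt E\le\sqrt{20\gamma\gamma_0\,\Xi}+\sqrt8\,\gamma_0\sqrt E.$$
As $\sqrt8<3$, it follows that
$$E\le\frac{20\gamma\gamma_0}{(1-3\gamma_0)^2}\,\Xi=2(\kappa-1)\gamma\,\Xi.$$
Put $\theta=\gamma_0/(1-3\gamma_0)$, so that $\kappa=1+10\theta+30\theta^2$. In the same way, (19), (21) and (23) give
$$\sqrt Q\le\sqrt{2\gamma\Xi}+\sqrt{2\gamma_0E}\le\sqrt{2\gamma\Xi}\,\big(1+\sqrt{20}\,\theta\big)\le\sqrt{2\kappa\gamma\Xi}.$$

Insert both bounds in (22). Using $\alpha<1$ and $Q\ge H$, we conclude that
$$U\ge(\cos\varphi-2\kappa\gamma)\,\Xi+H-Q\ge\Big(\frac1\alpha-1\Big)Q+H\ge\frac H\alpha.\qquad∎$$

### D. Proof of Corollary III.1

Consider any solution of (1) with $d=0$, $V_0=1$, $x\ge0$ and all $v_k\ge b$, where $b>0$. Put $m_e=\sum_{k\succeq e}x_k$, $t=Mx$, $t_0=0$ and $\Gamma=\max_kt_k$. Then $\ell_e\le m_e^2/b$ and $t_e-t_{e^-}=|z_e|m_e$. Moreover,
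$$\sum_{i\succ e}|z_i|m_i^2=\sum_{k\succeq e}x_k(t_k-t_e)\le m_e(\Gamma-t_e).$$
Substituting $F_e=\sum_{k\succeq e}s_k-\sum_{i\succ e}z_i\ell_i$ in (2) and using (A2) yields
$$v_e-v_{e^-}\ge(t_e-t_{e^-})\Big(2\cos\varphi-\frac{2\Gamma-t_e-t_{e^-}}b\Big).$$
Summing along the path to $j$ gives
$$v_j\ge1+2t_j\cos\varphi-\frac{2\Gamma t_j-t_j^2}b.\tag{25}$$

For a feasible solution, take $b=(1-\Delta)^2$. The hypothesis implies $\Delta<0.2$, so $b>0.64$. At a bus with $t_j=\Gamma$, inequality (25) gives
$$2\Gamma\cos\varphi-\Gamma^2/b\le\Delta(2+\Delta)<\tfrac7{16}\cos^2\varphi.$$
For $b\cos\varphi\le\Gamma\le\frac32b\cos\varphi$, the left side is at least $\frac34b\cos^2\varphi>\frac7{16}\cos^2\varphi$. Hence $\Gamma<b\cos\varphi$, and (25) shows that all $v_j\ge1$.

We may now take $b=1$. Then $2\Gamma\cos\varphi-\Gamma^2\le\Delta(2+\Delta)$ and $\Gamma<\cos\varphi$, so $\Gamma\le\gamma$. The hypothesis on $\Delta$ is equivalent to $0<4\gamma<\cos\varphi$. Finally, the no-load solution gives (A1). ∎

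### E. Proof of Theorem III.3

*Step 1: one line.* Let $z=\exp(\mathrm i\varphi)$. For $0\le p\le\gamma$, put
$$q(p)=\tfrac14+p\cos\varphi-p^2\sin^2\varphi,\qquad\psi(p)=\sqrt{q(p)}-\tfrac12\ge0.$$
The number $W(p)=1+\psi(p)+\mathrm ip\sin\varphi$ satisfies $W=1+zp/W^*$ and $|W|\ge1$. Differentiation gives $\psi'>0$ and $\psi''=-1/(4q^{3/2})$, so
$$-\frac{p\psi''(p)}{\psi'(p)}=\frac{2p}{4q(p)(\cos\varphi-2p\sin^2\varphi)}\ge\frac{2p}{\cos\varphi+4p}.$$
Fix rationals $0<p_-<p_+<\gamma$ such that this quantity exceeds $a$ on $[p_-,p_+]$. Parametrize this interval by
$$t=\frac{\psi(p)-\psi(p_-)}{\psi(p_+)-\psi(p_-)}\in[0,1],$$
and write $p^{1-a}=g(t)$. The derivative $g'$ is a positive multiple of $p^{-a}/\psi'(p)$, so $g''>0$. There are therefore constants $g_1=g(1)-g(0)>0$ and $g_2>0$ with
$$g(t)\le g(0)+g_1t-g_2t(1-t).\tag{26}$$

*Step 2: the network.* Take positive integers $n_k$ with even sum $T$. Join a hub $o$, which has no generator, to the root by a line of impedance $\eta z$. Join leaf $k$ to the hub by a line of impedance $z/n_k$. Its output is $x_k=n_kp_k$, with $p_k\in[p_-,p_+]$ and $\sigma_k=1$. Set $V_0=1$, all $\underline v_j=1$, and $\overline v_k=4$ at the leaves.

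Choose $\eta>0$ with $p_+(1+\eta T)\le\gamma$. Then $Mx\le\gamma\mathbf 1$ on $\mathcal X$, so (A2) and (A3) hold. On $\mathcal X$, the solution of Remark 1 has $\frac12\le|V_j|\le\frac32$. By (25) with $b=\frac14$, it has $|V_j|\ge1$. Only the upper limit at the hub can therefore fail.

The power flow equations read
$$V_k=V_o+zp_k/V_k^*,\qquad V_o=1+\eta\sum_kn_kzp_k/V_k^*.$$
They imply $|V_o-1|\le\eta T/4$ and $|V_k-W(p_k)|\le\frac43|V_o-1|$. Substituting these bounds in the equation for $V_o$ gives
$$\Big|\frac{v_o-1}{2\eta}-\sum_kn_k\psi(p_k)\Big|\le\eta T^2.$$
Fix a constant $0<\theta\le\frac14$. Take $\eta$ to be a sufficiently small rational multiple of $T^{-2}$. We can then compute in polynomial time a rational hub limit $\overline v_o$, with $O(\log T)$ bits, such that
$$\sum_kn_kt_k\le\frac T2\ \Longrightarrow\ v_o<\overline v_o\ \Longrightarrow\ x\in S\ \Longrightarrow\ \sum_kn_kt_k\le\frac T2+\theta.\tag{27}$$
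Here $t_k$ is the parameter of $p_k$. In particular, (A1) holds.

*Step 3: proof of (a).* Take two leaves with $n_1=n_2=1$. The points $(p_-,p_+)$ and $(p_+,p_-)$ are feasible. Their midpoint in the coordinates $x^{1-a}$ is $(p,p)$, where the parameter $t$ of $p$ satisfies $g(t)=\frac12(g(0)+g(1))$. Strict convexity of $g$ gives $t>\frac12$. For $\theta<2t-1$, this midpoint is infeasible by (27).

Let $\hat x=(\hat p,\hat p)$ be the largest feasible point on the diagonal. By (27), $\hat p<p$. A convex set that contains $\hat x^ax^{1-a}$ for both of the above feasible points contains their average, which is $\hat p^ap^{1-a}(1,1)$. This point lies beyond $\hat x$ on the diagonal, so it is not in $S$.

*Step 4: proof of (b).* We reduce from the NP-complete problem PARTITION [24], which asks whether a subset of the $n_k$ has sum $T/2$. Take $\theta\le g_2/(8g_1)$, and put
$$\Phi(x)=\sum_kn_k^ax_k^{1-a}=\sum_kn_kg(t_k),\qquad\Phi_0=Tg(0)+g_1T/2.$$
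If such a subset exists, its indicator vector $t$ is feasible by (27), and $\max_S\Phi\ge\Phi_0$.

Suppose that no such subset exists. For $x\in S$, put $\delta=T/2-\sum_kn_kt_k\ge-\theta$. By (26),
$$\Phi(x)\le\Phi_0-g_1\delta-g_2\sum_kn_kt_k(1-t_k).$$
Rounding each $t_k$ to the nearer of $0$ and $1$ gives a subset sum different from $T/2$. Hence
$$1\le|\delta|+2\sum_kn_kt_k(1-t_k).$$
If $\delta\ge\frac12$, then $\Phi(x)\le\Phi_0-g_1/2$. Otherwise $|\delta|\le\frac12$, the last sum is at least $\frac14$, and $\Phi(x)\le\Phi_0-g_2/8$.

The two cases are separated by a constant, while $\Phi_0=\Theta(T)$. With weights $c_k$ proportional to $n_k^a$, the values of $\max_Sf_a$ are therefore separated by at least a constant multiple of $1/T$, at a threshold computable in polynomial time. Rounding the weights to $O(\log T)$ bits preserves this separation. An accuracy $\epsilon$ with $\log(1/\epsilon)=O(\log T)$ thus decides PARTITION. ∎

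## References

[1] K. Lehmann, A. Grastien and P. Van Hentenryck. AC-feasibility on tree networks is NP-hard. *IEEE Trans. Power Systems*, 31(1), 2016.

[2] N. Rhodes and J. L. Mathieu. Economic fairness of operating envelopes for distributed energy resource aggregations. arXiv:2611.39060, 2026.

[3] J. G. Matt, I. Shilov and S. Bolognani. A welfarist perspective on fair generation curtailment. arXiv:2605.03860, 2026.

[4] M. H. M. Christianen, S. van Kempen, M. Vlasiou and B. Zwart. Polyhedral restrictions of feasibility regions in optimal power flow for distribution networks. arXiv:2312.04300, 2023.

[5] L. Gan, N. Li, U. Topcu and S. H. Low. Exact convex relaxation of optimal power flow in radial networks. *IEEE Trans. Automatic Control*, 60(1), 2015.

[6] S. H. Low. Convex relaxation of optimal power flow, Part II: Exactness. *IEEE Trans. Control of Network Systems*, 1(2), 2014.

[7] X. Dai. DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition. arXiv:2610.41220, 2026.

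[8] R. R. Jha and A. Dubey. Exact distribution optimal power flow (D-OPF) model using convex iteration technique. arXiv:1912.03346, 2019.

[9] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optimization*, 28(2), 2018.

[10] S. Bolognani and S. Zampieri. On the existence and linear approximation of the power flow solution in power distribution networks. *IEEE Trans. Power Systems*, 31(1), 2016.

[11] C. Wang, A. Bernstein, J.-Y. Le Boudec and M. Paolone. Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks. *IEEE Trans. Smart Grid*, 9(2), 2018.

[12] D. Lee, H. D. Nguyen, K. Dvijotham and K. Turitsyn. Convex restriction of power flow feasibility sets. *IEEE Trans. Control of Network Systems*, 6(3), 2019.

[13] N. Nazir and M. Almassalkhi. Convex inner approximation of the feeder hosting capacity limits on dispatchable demand. arXiv:1905.05743, 2019.

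[14] W. Liu and M. Paolone. Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks. arXiv:2610.27897, 2026.

[15] D. Lee, K. Turitsyn, D. K. Molzahn and L. A. Roald. Feasible path identification in optimal power flow with sequential convex restriction. *IEEE Trans. Power Systems*, 35(5), 2020.

[16] A. S. Zamzam, N. D. Sidiropoulos and E. Dall'Anese. Beyond relaxation and Newton–Raphson: Solving AC OPF for multi-phase systems with renewables. arXiv:1612.07255, 2016.

[17] T. Lipp and S. Boyd. Variations and extension of the convex–concave procedure. *Optimization and Engineering*, 17, 2016.

[18] K. Dvijotham, E. Mallada and J. W. Simpson-Porco. High-voltage solution in radial power networks: Existence, properties, and equivalent algorithms. *IEEE Control Systems Letters*, 1(2), 2017.

[19] C. W. Sung. Log-convexity property of the feasible SIR region in power-controlled cellular systems. *IEEE Communications Letters*, 6(6), 2002.

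[20] M. E. Baran and F. F. Wu. Optimal capacitor placement on radial distribution systems. *IEEE Trans. Power Delivery*, 4(1), 1989.

[21] J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Trans. Networking*, 8(5), 2000.

[22] S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Information Theory*, 18(1), 1972.

[23] M. Mešter. An exact componentwise voltage-monotonicity threshold for radial distribution networks. arXiv:2609.18988, 2026.

[24] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.
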